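# Tuning Soft-Label Maximum Volume Clustering: Exponential Paths and Their Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-label *maximum volume clustering* (MVC), due to Niu et al. (2013), comes with a clustering error bound of order $1/\sqrt{n'}$ when $n'$ of the $n$ samples are labeled by an expert. The bound concerns a fixed regularization parameter $\gamma$. In this paper, we determine how far such a guarantee extends to a tuned $\gamma$. Firstly, we construct an input matrix such that, for $\gamma\in(1,2)$ outside a set of arbitrarily small measure, every local minimum induces the same partition, and this partition spells out $n-3$ binary digits of $\gamma$. Here the class balance constraint is either absent or exact. Secondly, with the Gaussian similarity, normalized Laplacian and balance constraint of the original experiments, we construct $n$ points in the plane that have $2^{\Omega(n)}$ different globally optimal partitions within any prescribed interval of $\gamma$. Hence a tuned $\gamma$ can overfit linearly many labels. Thirdly, if the off-diagonal input entries are bounded and independent with densities at most $\phi$, and there is no balance constraint, the worst-case expected number of uniquely optimal partitions is $\min\{2^n,\sqrt\phi\}$ up to factors polynomial in $n$. In this model, for large even $n$, $\phi\ge n^4$ and $n'\le n/2$, the optimal order of an error bound uniform over these partitions is $\min\{1,\sqrt{(\ln\phi)/n'}\}$.

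**Keywords:** maximum volume clustering, regularization path, finite sample stability, smoothed analysis, clustering error bound

## 1. Introduction

Most clustering methods have a hyperparameter, and a common way to set it is to compare the resulting partitions with a few labels. This is safe when the hyperparameter can produce only a small number of partitions, as is known for resolution parameters on unweighted graphs (Gan et al., 2019) and for regularization parameters in label propagation (Du et al., 2025).

*Maximum volume clustering* (MVC) (Niu et al., 2013) is a discriminative method built on the large volume principle (Vapnik, 1982; El-Yaniv et al., 2008). Its soft-label version is supported by two theories. *Finite sample stability* asks when all local minima induce one partition. The *clustering error bound* relates the error on a labeled subset to the error on all samples. Both treat the regularization parameter $\gamma$ as fixed, and model selection was left as future work. Since the objective is linear in $\gamma$, one may expect the error bound to extend to a tuned $\gamma$ at a logarithmic cost, at least on stable instances.

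However, this is not the case. We give two kinds of examples:

- An input matrix for which the partition is the binary expansion of $\gamma$. A quarter of all partitions occur, each at a value of $\gamma$ where all local minima agree. This holds with no balance constraint or with an exact one. In the latter case, the matrix can be built from Gaussian similarities of points in $\mathbb R^{n-1}$.
- Data sets for the Gaussian specification used by Niu et al. (2013), on which exponentially many partitions are globally optimal within an arbitrarily short interval of $\gamma$. In the plane we obtain $2^{n/11}$ partitions up to a polynomial factor, and in $\mathbb R^{n-1}$ we obtain every bisection.

These examples are finely tuned, so we then ask how much of the phenomenon survives independent noise of density at most $\phi$ on the input matrix. We establish two results about global minima:

- The expected number of partitions per doubling of $\gamma$ is $O(n^{9/4}\sqrt\phi)$, if the balance parameter is at most one or the constraint is absent. Without the constraint, the exponent of $\phi$ is optimal.
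- Without the constraint, tuning multiplies the order $1/\sqrt{n'}$ by exactly $\sqrt{\ln\phi}$ in the worst case, until the bound becomes trivial. This holds for large even $n$, $\phi\ge n^4$ and $n'\le n/2$.

Section 2 reviews the model, and Section 3 presents the examples. The smoothed analysis is in Section 4 and the error bounds are in Section 5. We discuss related works in Section 6 and conclude in Section 7.

## 2. Soft-Label Maximum Volume Clustering

Let $Q\in\mathbb R^{n\times n}$ be symmetric, where $n\ge4$. We write $\|\cdot\|$ for the Euclidean and spectral norms. Given $\gamma>0$ and a class balance parameter $b\in[0,\infty]$, soft-label MVC solves
$$
\min_{h\in K_b}\ F_\gamma(h):=-2\|h\|_1+\gamma h^\top Qh,\qquad K_b:=\{h \mid \|h\|=1,\ |h^\top\mathbf 1_n|\le b\},\tag{1}
$$
and returns $\operatorname{sign}(h)$. The case $b=\infty$ is the primal problem of Niu et al. (2013). They use $b=0$ to recover spectral clustering, and $b=1/n$ in their experiments. Adding a multiple of $I_n$ to $Q$ changes $F_\gamma$ by a constant, so positive definiteness is immaterial.

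Given points $x_1,\dots,x_n$ and a width $\sigma$, the *Gaussian specification* is
$$
Q=L_{\rm sym}+I_n/n,\qquad L_{\rm sym}=I_n-D^{-1/2}WD^{-1/2},
$$
where $W_{ij}=\exp(-\|x_i-x_j\|^2/2\sigma^2)$ for all $i,j$, including $i=j$, and $D=\operatorname{diag}(W\mathbf 1_n)$.

A *partition* is a pair $\pm y$ with $y\in\{-1,+1\}^n$. It is a *bisection* if $y^\top\mathbf 1_n=0$. We call $y$ *compatible* with $h$ if $y^\top h=\|h\|_1$.

**Definition 1 (Path)** *The parameter $\gamma$ selects $\pm y$ if no other sign vector is compatible with a global minimum of (1). For an interval $\Gamma$, the path $\mathcal P(Q,\Gamma)$ is the set of partitions selected by some $\gamma\in\Gamma$.*

Ties are therefore never counted. Equivalently, $\gamma$ selects $\pm y$ if these are the only minimizers of
$$
y\mapsto\min_{h\in K_b}\,(-2y^\top h+\gamma h^\top Qh).
$$
By continuity, selecting a given partition is an open condition on $(\gamma,Q)$.

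The next lemma compares partitions. It rests on the completion of squares familiar from trust-region problems (Moré and Sorensen, 1983).

**Lemma 2** *Let $Q+tI_n$ be positive definite with inverse $R$. Given a sign vector $y$, let $\gamma=\|Ry\|$ and $h_y=Ry/\gamma$. For every unit vector $h$ and every $y'$ compatible with $h$,*
$$
\gamma\big(F_\gamma(h)-F_\gamma(h_y)\big)\ \ge\ y^\top Ry-y'^\top Ry'+\frac{(\|Ry\|-\|Ry'\|)^2}{\|R\|}.\tag{2}
$$

In particular, suppose that many partitions tie as maximizers of $y^\top Ry$ but have different values of $\|Ry\|$. Then, for $b=\infty$, each of them is selected by its own $\gamma$. The norm constraint spreads one tie over many values of the parameter.

## 3. Exponential Paths

In this section, we present the two kinds of examples. The proofs are in Appendix A.

### 3.1 Paths under Finite Sample Stability

A long path might be blamed on competition among many local minima. Our first theorem shows that no such competition is needed.

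**Theorem 3 (Binary Expansion Theorem)** *Let $m=n-3$ and $0<\theta\le2^{-m-1}$. There is a positive-definite $Q$ with the following property for both $b=0$ and $b=\infty$. Let $\gamma\in(1,2)$ be at distance at least $\theta$ from every multiple of $2^{-m}$, and write $\gamma=1+\sum_{j\ge1}2^{-j}d_j$ with $d_j\in\{0,1\}$. Then every local minimum $h$ of (1) satisfies*
$$
\operatorname{sign}(h)=\pm(+1,\,-1,\,+1,\,2d_1-1,\,\dots,\,2d_m-1).
$$

The excluded values of $\gamma$ have measure at most $2^{m+1}\theta$, and all $2^{n-3}$ digit patterns occur. The theorem applies to any solver that returns a local minimum, which is the working assumption in the stability analysis of Niu et al. (2013).

**Corollary 4** *Let $b=0$ and $\sigma>0$. There are $n$ points in $\mathbb R^{n-1}$ and a number $\beta>0$ such that their Gaussian specification has the property in Theorem 3, with the conditions and the digits referring to $\beta\gamma$ instead of $\gamma$.*

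**Remark 5** Some exceptional values of $\gamma$ are unavoidable. An interval cannot be split into two or more disjoint nonempty open sets, so different partitions must tie somewhere. The same is true for every matrix near $Q$. Thus Theorem 13 of Niu et al. (2013), whose hypotheses are generic and do not involve $\gamma$, cannot hold for every $\gamma$. We do not use it, and verify stability directly.

### 3.2 Paths in the Experimental Setting

The next theorem covers $b=1/n$ and any neighborhood of the default value $\gamma=10^{-2}$.

**Theorem 6** *Let $n$ be even, $0<b<2/\sqrt n$, $\sigma>0$, and let $\Gamma\subset(0,\infty)$ be a nonempty open interval. Under the Gaussian specification:*

1. *There are $n$ points in $\mathbb R^{n-1}$ such that $\mathcal P(Q,\Gamma)$ contains every bisection.*
2. *If $n=11k$, there are $n$ points in $\mathbb R^2$ such that $\mathcal P(Q,\Gamma)$ contains $\binom{k}{k/2}$ bisections.*

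The planar data set consists of two parallel rows of $5k$ points, together with $k$ *satellites* next to the first row. The bisections in question separate the rows and give $k/2$ satellites to each. Every choice of these satellites is selected by some $\gamma\in\Gamma$.

## 4. Smoothed Path Length

The preceding examples rely on precisely chosen entries, and the Gaussian ones have very small off-diagonal similarities. Smoothed analysis (Spielman and Teng, 2004) lets us quantify how much precision a long path requires. The proofs are in Appendix B.

**Definition 7** *Let $\phi\ge1$. A random symmetric matrix with entries in $[-1,1]$ is $\phi$-smooth if its diagonal is deterministic and its entries above the diagonal are independent with densities at most $\phi$.*

For example, any Gaussian specification becomes $\phi$-smooth if we add symmetric noise, uniform on $[-\frac1{2\phi},\frac1{2\phi}]$, to its off-diagonal entries. This changes $F_\gamma$ by at most $\gamma n/(2\phi)$.

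**Theorem 8 (Square Root Theorem)** *Let $Q$ be $\phi$-smooth and $b\in[0,1]\cup\{\infty\}$. Every fixed $\gamma>0$ almost surely selects a partition, and*
$$
\mathbb E\,\#\mathcal P(Q,[\gamma,2\gamma])\le21\,n^{9/4}\sqrt\phi .
$$
*If $b=\infty$, then also $\mathbb E\,\#\mathcal P(Q,(0,\infty))\le Cn^{13/4}\sqrt\phi$ for an absolute constant $C$.*

The square root has a simple explanation. As $\gamma$ grows, the regularizer $h^\top Qh$ of the optimal solution cannot increase. A change of partition either lowers it substantially, which cannot happen often, or requires a near tie, which is unlikely. Balancing the two cases gives the bound.

**Theorem 9** *Let $b=\infty$, and split $\{3,\dots,n\}$ into nonempty blocks $B_1,\dots,B_m$. If $2^m\le\sqrt\phi/(130n^{3/2})$, there is a $\phi$-smooth matrix whose path on $[3\sqrt n,6\sqrt n]$ always contains all $2^m$ partitions that are constant on $\{1,2\}$ and on each block.*

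Taking the largest admissible $m$ gives at least $\min\{2^{n-2},\sqrt\phi/(260n^{3/2})\}$ partitions. If no $m$ is admissible, this bound is below one and holds trivially. Hence for $b=\infty$, the worst-case expected length of the whole path is $\min\{2^n,\sqrt\phi\}$ up to factors polynomial in $n$.

## 5. Clustering Error Bound

Let $y^*$ be the ground truth, and let $\mathcal L\subset\{1,\dots,n\}$ index $n'$ labeled samples. As in Niu et al. (2013), labels are used only to evaluate partitions. Define
$$
\operatorname{err}_{\mathcal L}(y):=\frac1{n'}\min_{s=\pm1}\#\{i\in\mathcal L\mid sy_i\ne y_i^*\},
$$
and let $\operatorname{err}(y)$ be the same quantity on all samples. For a fixed partition and a uniformly random $\mathcal L$, the two differ by $O(1/\sqrt{n'})$ in expectation (Hoeffding, 1963).

**Remark 10** Theorem 19 of Niu et al. (2013) measures the error on $\mathcal L$ by a ramp loss. A unit vector has $\sum_{i\in\mathcal L}|h_i|\le\sqrt{n'}$, so the first two terms of that bound already sum to more than $n$. We therefore use the zero-one error, for which the order $1/\sqrt{n'}$ is informative.

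In the worst case, no bound uniform in $\gamma$ tends to zero, even with linearly many labels.

**Corollary 11** *In each case below, let $y^*$ be any of the partitions produced by the construction.*

1. *In Theorem 3 and Corollary 4, for every $\mathcal L$ with $n'\le n/2-3$, there is a $\gamma$ at which every local minimum has $\operatorname{err}_{\mathcal L}=0$ and $\operatorname{err}=\lfloor n/2\rfloor/n$.*
2. *For the planar data of Theorem 6 with $k$ divisible by four, and every $\mathcal L$ with $n'\le n/44$, some $\gamma\in\Gamma$ selects a partition with $\operatorname{err}_{\mathcal L}=0$ and $\operatorname{err}=1/22$.*

For the first claim, flip $\lfloor n/2\rfloor$ unlabeled digits of $y^*$. For the second, exchange $k/4$ unlabeled satellites of one cluster with $k/4$ of the other.

For a smooth matrix and an independent, uniformly random $\mathcal L$ of size $n'$, the cost of tuning is
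$$
\Delta:=\mathbb E\max_{y\in\mathcal P(Q,\Gamma)}\big(\operatorname{err}(y)-\operatorname{err}_{\mathcal L}(y)\big).
$$

**Theorem 12**

1. *Let $Q$ be $\phi$-smooth, $b\in[0,1]\cup\{\infty\}$, and $\Gamma=[\gamma,2^J\gamma]$ for a positive integer $J$. For every $y^*$,*
$$
\Delta\le\sqrt{\frac{\ln(42Jn^{9/4}\sqrt\phi)}{2n'}}.
$$
2. *Let $b=\infty$ and $\Gamma=(0,\infty)$. Let $n$ be even and larger than an absolute constant, $\phi\ge n^4$, and $1\le n'\le n/2$. The supremum of $\Delta$ over $\phi$-smooth matrices and ground truths is within absolute constant factors of*
$$
\min\Big\{1,\sqrt{\frac{\ln\phi}{n'}}\Big\}.
$$

The proof is in Appendix C. Since $\log_2\phi$ is roughly the number of noise-free bits in an entry of $Q$, tuning $\gamma$ can cost as much as fitting a constant multiple of that many binary parameters.

## 6. Related Works

### 6.1 Regularization Paths

The closest results are the exponential paths of support vector machines (Gärtner et al., 2012), the Lasso (Mairal and Yu, 2012) and parametric integer programs (Carstensen, 1983). They count the linear pieces of a solution path or value function, and do not apply to the non-convex problem (1). Our examples count output partitions, and do so under finite sample stability or with planar data. To our knowledge, no nontrivial bound on the path of MVC was known.

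The proof of Theorem 3 borrows the idea of a threshold network as an analog-to-digital converter (Tank and Hopfield, 1986), whose spurious states disappear under triangular connections (Avitabile et al., 1991). We need a symmetric positive-definite matrix and have no external input. We obtain the triangular structure from a separation of scales, and the input from the norm constraint.

### 6.2 Hyperparameter Tuning

Approximate volume regularization (El-Yaniv et al., 2008), the transductive counterpart of MVC, has solutions proportional to $(Q+tI_n)^{-1}y$ for a fixed label vector $y$. Each coordinate changes sign at most $n-1$ times, so only $O(n^2)$ labelings occur. Similar root counting gives pseudo-dimension $O(\log n)$ for label propagation (Du et al., 2025). For the graph clustering objective of Gan et al. (2019), a family no larger than the number of edges contains an optimum for every resolution parameter. Linear pseudo-dimension is known when the Gaussian width is tuned (Balcan and Sharma, 2021), but that changes the graph. In our examples the graph is fixed.

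### 6.3 Smoothed Analysis

Li and Singer (2018) proved that the smoothed Lasso path has polynomial length. For binary problems with two objectives, Beier et al. (2007) bounded the expected number of Pareto optima by $O(n^2\phi)$. Our proof adapts the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006) to a continuous feasible region, which is possible because the negative $\ell_1$-norm keeps every coordinate away from zero. A square-root dependence on the inverse noise level also occurs for the simplex method (Bach and Huiberts, 2025).

## 7. Conclusions

We showed that the regularization parameter of soft-label MVC can produce exponentially many partitions. This happens on instances where all local minima agree and, in a separate example, on planar data. The clustering error bound therefore cannot be made uniform in $\gamma$ in the worst case. Random perturbation of $Q$ restores a uniform bound for global minima, and without the balance constraint we determined its order in the range of Theorem 12.

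Three questions remain. Firstly, the powers of $n$ in Theorems 8 and 9 do not match, and the smoothed lower bound assumes $b=\infty$. Secondly, our noise acts on $Q$, and noise on the data points would need a different analysis. Thirdly, our results concern minima of (1). We have not analyzed the iterates of sequential quadratic programming from a particular initialization.

## Appendix A. Proofs of Results in Sections 2 and 3

### A.1 Proof of Lemma 2

For every unit vector $h$ and sign vector $y'$,
$$
\gamma(-2y'^\top h+\gamma h^\top Qh)+\gamma^2t=(\gamma h-Ry')^\top R^{-1}(\gamma h-Ry')-y'^\top Ry'.
$$
If $y'$ is compatible with $h$, the left side is $\gamma F_\gamma(h)+\gamma^2t$. The first term on the right is at least $(\gamma-\|Ry'\|)^2/\|R\|$. Applying the identity to $(h_y,y)$ and using $\|h_y\|_1\ge y^\top h_y$ gives $\gamma F_\gamma(h_y)+\gamma^2t\le-y^\top Ry$. Subtraction yields (2). ∎

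### A.2 Proof of Theorem 3

*Step 1: Construction.* Index the samples by $p,q,0,1,\dots,m$. The vectors
$$
a_*=(e_p-e_q)/\sqrt2,\qquad a_j=e_j-(e_p+e_q)/2\quad(0\le j\le m)
$$
form a basis of $\mathbf 1_n^\perp$. Let $T$ have these columns, in the order $*,0,\dots,m$. Define the linear forms
$$
\ell_0(\xi)=\xi_0+2\xi_*,\qquad 
\ell_j(\xi)=\xi_j+\frac2\theta\Big(\xi_*-\frac32\xi_0-\sum_{1\le i<j}2^{-i-1}\xi_i\Big)\quad(1\le j\le m).
$$
Let $S$ be the symmetric matrix with $S_{**}=1$ whose row $j$, up to and including the diagonal, consists of the coefficients of $\varepsilon^{j+1}\ell_j$. After scaling $S$ to have unit diagonal, its off-diagonal entries are $O(\sqrt\varepsilon)$. Thus $S$ is positive definite for small $\varepsilon>0$, and so is
$$
Q:=(TST^\top+\varepsilon^n\mathbf 1_n\mathbf 1_n^\top)^{-1}.
$$
The vector $\mathbf 1_n$ is an eigenvector of $Q$, and $Q^{-1}\to a_*a_*^\top$ as $\varepsilon\to0$. Hence the smallest eigenvalue $\lambda_1$ of $Q$ tends to one and has a unit eigenvector $v\perp\mathbf 1_n$. All implicit constants below depend only on $n$ and $\theta$.

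*Step 2: The multiplier is bounded.* Let $E=\mathbb R^n$ if $b=\infty$, and $E=\mathbf 1_n^\perp$ if $b=0$. Let $h$ be a local minimum and $y$ a compatible sign vector. The function $u\mapsto-2y^\top u+\gamma u^\top Qu$ majorizes $F_\gamma$ and equals it at $h$, so it also has a local minimum at $h$ on the unit sphere of $E$. Therefore, for some $t$,
$$
\gamma(Q+tI_n)h-y\perp E,\qquad z^\top(Q+tI_n)z\ge0\quad\text{for all }z\in E\cap h^\perp.\tag{3}
$$
The first condition gives $h^\top(Q+tI_n)h=y^\top h/\gamma\le\sqrt n$, so $t\le\sqrt n$. With $c=v^\top h$, it also gives $|(\lambda_1+t)c|\le\sqrt n$.

If $\lambda_1+t<-2\sqrt n$, then $c^2\le1/4$, and $z=v-ch$ satisfies
$$
z^\top(Q+tI_n)z=(\lambda_1+t)(1-2c^2)+c^2h^\top(Q+tI_n)h\le-\sqrt n+\sqrt n/4<0.
$$
This contradicts (3). Hence $t=O(1)$.

*Step 3: Reading the digits.* Let $g=\gamma h$ and $\xi=T^\top(y-tg)=O(1)$. For either value of $b$, the first condition in (3) implies
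$$
g=TS\xi+O(\varepsilon^n).
$$
In particular, $g=\xi_*a_*+O(\varepsilon)$. Since $\|g\|=\gamma$, we may negate $(h,y)$ if necessary to obtain $\xi_*=\gamma+O(\varepsilon)$. For small $\varepsilon$, it follows that $g_p>0>g_q$, so $y_p=1$ and $y_q=-1$.

As $a_j\perp a_*$, we now have $\xi_j=y_j+O(\varepsilon)$. Since $n\ge j+2$,
$$
g_j=\varepsilon^{j+1}\big(\ell_j(\gamma,y_0,\dots,y_m)+O(\varepsilon)\big)\qquad(0\le j\le m).
$$
For $j=0$, the linear form equals $y_0+2\gamma\ge1$, so $g_0>0$ and $y_0=1$. Let $j\ge1$, and suppose that $y_i=2d_i-1$ for $1\le i<j$. Then
$$
\ell_j(\gamma,y_0,\dots,y_m)=y_j+\frac2\theta\Big(\gamma-1-\sum_{1\le i<j}2^{-i}d_i-2^{-j}\Big).
$$
The expression in parentheses has sign $2d_j-1$ and absolute value at least $\theta$. So the linear form has that sign and absolute value at least one. For sufficiently small $\varepsilon$, independently of $\gamma$ and $h$, we get $\operatorname{sign}(g_j)=y_j=2d_j-1$. Induction completes the proof. ∎

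### A.3 Proof of Corollary 4

We first record two facts. For a symmetric matrix $\omega$ with zero diagonal, let $L(\omega)=\operatorname{diag}(\omega\mathbf 1_n)-\omega$. If $W=I_n+\omega$, then near $\omega=0$ the normalized Laplacian is smooth in $\omega$, and
$$
L_{\rm sym}=D^{-1/2}L(\omega)D^{-1/2}=L(\omega)+O(\|\omega\|^2).\tag{4}
$$

Next, suppose that $\omega=\delta\omega^\circ+o(\delta)$ as $\delta\downarrow0$, where $\omega^\circ$ is positive off the diagonal. Then for small $\delta$, the matrix $W$ is a Gaussian similarity matrix of points in $\mathbb R^{n-1}$. Indeed, the required squared distances are $H_{ij}=2\sigma^2\ln(1/\delta)(1+o(1))$ for $i\ne j$. With $C_n=I_n-\mathbf 1_n\mathbf 1_n^\top/n$, the matrix
$$
-\tfrac12C_nHC_n=\sigma^2\ln(1/\delta)\,(C_n+o(1))
$$
is positive definite on $\mathbf 1_n^\perp$. It is therefore the Gram matrix of the desired points (Schoenberg, 1935).

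Now take $Q$ from Theorem 3. For small $\kappa>0$, the matrix $C_n+\kappa C_nQC_n$ has zero row sums and negative off-diagonal entries, so it equals $L(\omega^\circ)$ for some $\omega^\circ$ as above. By (4), the map $\omega\mapsto C_nL_{\rm sym}C_n$ has derivative $L(\cdot)$ at zero. This derivative is an isomorphism onto the symmetric matrices with zero row sums.

The inverse function theorem gives $\omega=\delta\omega^\circ+O(\delta^2)$ with $C_nL_{\rm sym}C_n=\delta L(\omega^\circ)$. On $K_0$, the resulting Gaussian specification has quadratic form $1/n+\delta+\delta\kappa\,h^\top Qh$. Take $\beta=\delta\kappa$. ∎

### A.4 Proof of Theorem 6

Fix $\gamma_0\in\Gamma$, and let $t=\sqrt n/\gamma_0$ and $G=(I_n+L_{\rm sym}/t)^{-1}$.

*Step 1: A sufficient condition.* Consider data sets indexed by $\delta\downarrow0$ with $L_{\rm sym}=\delta A+o(\delta)$. Let $\mathcal Y$ be the set of bisections that minimize $y^\top Ay$ among all bisections. Assume that

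(i) different partitions in $\mathcal Y$ have different values of $\|Ay\|$;

(ii) $y^\top Gy-y'^\top Gy'=o(\delta^4)$ for all $y,y'\in\mathcal Y$.

We claim that $\mathcal Y\subset\mathcal P(Q,\Gamma)$ for small $\delta$. Fix $y\in\mathcal Y$ and apply Lemma 2 with $R=G/t=(Q+(t-1/n)I_n)^{-1}$. Then $\gamma=\|Ry\|\to\gamma_0$ and $h_y\to y/\sqrt n$, so eventually $\gamma\in\Gamma$ and $h_y\in K_b$.

Let $h$ be a global minimum at $\gamma$, and let $y'$ be compatible with it. From $F_\gamma(h)\le F_\gamma(h_y)$ we get $\|h\|_1\ge\sqrt n-o(1)$, and hence $\|h-y'/\sqrt n\|=o(1)$. Thus $|y'^\top\mathbf 1_n|\le b\sqrt n+o(1)<2$. Since $n$ is even, $y'$ is a bisection.

The left side of (2) is nonpositive. If $y'\notin\mathcal Y$, then
$$
y^\top Gy-y'^\top Gy'=\delta(y'^\top Ay'-y^\top Ay)/t+o(\delta)>0,
$$
contradicting (2). Suppose instead that $y'\in\mathcal Y$ and $y'\ne\pm y$. The identity $\|Gy\|^2=2y^\top Gy-n+\|(I_n-G)y\|^2$ and (ii) give
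$$
\|Gy\|^2-\|Gy'\|^2=\delta^2(\|Ay\|^2-\|Ay'\|^2)/t^2+o(\delta^2).
$$
By (i), the last term of (2) is at least a positive multiple of $\delta^4$. The other terms sum to $o(\delta^4)$, which is again a contradiction. There are finitely many pairs $(y,y')$, so the claim follows.

*Step 2: Every bisection.* Let $u_i=2^i$ and $U=\sum_iu_i$. By (4), the map from $\omega$ to the off-diagonal part of $tG$ has the identity as its derivative at zero. We can therefore choose $\omega_{ij}=\delta(u_i+u_j)+O(\delta^2)$ such that $G_{ij}=\delta(u_i+u_j)/t$ exactly for all $i\ne j$. By Appendix A.3, these similarities come from points in $\mathbb R^{n-1}$.

Every bisection satisfies $\sum_{i\ne j}(u_i+u_j)y_iy_j=-2U$. So $\mathcal Y$ consists of all bisections, and (ii) holds. Moreover, $[Ay]_i=(nu_i+U)y_i-u^\top y$, which gives
$$
\|Ay\|^2=\sum_i(nu_i+U)^2-n(u^\top y)^2.
$$
Signed sums of distinct powers of two are distinct, so (i) holds.

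*Step 3: The planar data.* Choose the unit of length so that $W_{ij}=\delta^{\|x_i-x_j\|^2}$. For $w>0$, two points at distance
$$
r(w):=\sqrt{1-\ln w/\ln(1/\delta)}
$$
have similarity $w\delta$, and $r(w)\to1$. The two rows consist of the points $(j\,r(k),0)$ and $(j\,r(k),-2)$ for $1\le j\le5k$.

For $1\le c\le k$, fix $\alpha_c\in(0,1)$ with $\alpha_c^2+(1-\alpha_c)^2=\frac12+2^{-c-1}$. Given $s\in[\frac12,2]^k$, place satellite $c$ above the first row, at distances $r(s_c\alpha_c)$ and $r(s_c(1-\alpha_c))$ from the points of that row numbered $5c-1$ and $5c$.

Uniformly in $s$, the points converge to positions $\bar x_i$, with satellite $c$ at $(5c-\frac12,\frac{\sqrt3}2)$. In the limit, consecutive row points are at distance one, each satellite is at distance one from its two neighbors, and all other distances are at least $\sqrt3$. By (4),
$$
L_{\rm sym}=\delta A(s)+o(\delta)
$$
uniformly in $s$. Here $A(s)$ is the unnormalized Laplacian of the graph with row edges of weight $k$ and satellite edges of weights $s_c\alpha_c$ and $s_c(1-\alpha_c)$.

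Let $z$ equal $+1$ on the first row, $-1$ on the second row, and $0$ on the satellites. The continuous map $\Psi$ defined by $\Psi_c(s)=t[Gz]_c/\delta$ satisfies $\Psi(s)=s+o(1)$ uniformly. For small $\delta$, the map $s\mapsto\mathbf 1_k+s-\Psi(s)$ thus sends $[\frac12,2]^k$ into itself. Take a fixed point $s=s(\delta)$, which exists by Brouwer's theorem. Then $s(\delta)\to\mathbf 1_k$ and
$$
[Gz]_c=\delta/t\quad\text{for every satellite }c.\tag{5}
$$

*Step 4: Verification.* We apply Step 1 with $A=A(\mathbf 1_k)$, for which $y^\top Ay$ is four times the cut weight. A bisection that splits a row has cut weight at least $k$. Any other bisection separates the rows and gives $k/2$ satellites to each, so its cut weight is $k/2$. Therefore $\mathcal Y$ consists of the partitions $\pm(z+\chi)$, where $\chi$ is a sign vector on the satellites with zero sum.

For $y=z+\chi$,
$$
\|Ay\|^2=4\sum_{c:\chi_c=-1}\big(1+\alpha_c^2+(1-\alpha_c)^2\big)=3k+2\sum_{c:\chi_c=-1}2^{-c}.
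$$
This proves (i).

For (ii), note that distinct limit positions are at distance at least one. Hence for small $\delta$,
$$
|[L_{\rm sym}]_{ij}|\le\delta^{0.9\|\bar x_i-\bar x_j\|}\quad\text{for all }i,j.
$$
Distinct satellites $c,c'$ have limit distance at least five. By the triangle inequality, $[L_{\rm sym}^l]_{cc'}=O(\delta^{4.5})$ for $l\le4$. The remaining terms in the Neumann series of $G$ sum to $O(\delta^5)$, so $G_{cc'}=O(\delta^{4.5})$. Together with (5) and $\sum_c\chi_c=0$, this gives
$$
y^\top Gy=z^\top Gz+\sum_cG_{cc}+O(\delta^{4.5}),
$$
which proves (ii). ∎

## Appendix B. Proofs of Results in Section 4

Write $V(h)=h^\top Qh$. A $\phi$-smooth matrix satisfies $\|Q\|\le n$.

### B.1 Two Lemmas

**Lemma 13** *If $\|Q\|\le n$ and $b\in[0,1]\cup\{\infty\}$, every global minimum $h$ of (1) satisfies $|h_i|\ge1/(24n(1+\gamma))$ for all $i$.*

**Proof** We may assume $|h_i|\le1/4$. Write $h=a+g$, where $a=(h^\top\mathbf 1_n/n)\mathbf 1_n$ if $b\le1$, and $a=0$ if $b=\infty$. Project $e_i$ onto $\{g,\mathbf 1_n\}^\perp$ in the first case and onto $g^\perp$ in the second. Rescale the projection to a vector $v$ of norm $\|g\|$.

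In the first case, $\|g\|^2\ge3/4$ and $|g_i|\le1/2$, so $v_i^2=\|g\|^2(1-1/n)-g_i^2\ge5/16$. In the second case, $v_i^2=1-h_i^2$. In both cases the projection is nonzero and $v_i\ge1/2$.

For $\tau\in(0,1)$, let $\bar h=a+\sqrt{1-\tau^2}\,g$. Then $h^\pm=\bar h\pm\tau v\in K_b$ and $\|\bar h-h\|\le\tau^2$. Consequently,
$$
\frac{V(h^+)+V(h^-)}2\le V(h)+3n\tau^2,\qquad
\frac{\|h^+\|_1+\|h^-\|_1}2\ge\|h\|_1-|h_i|-\sqrt n\,\tau^2+\frac\tau2 .
$$
Optimality of $h$ gives $2|h_i|\ge\tau-3n(1+\gamma)\tau^2$. Take $\tau=1/(6n(1+\gamma))$. ∎

For $\varepsilon\ge0$, let $\mathcal E(\gamma,\varepsilon)$ be the event that there are a global minimum $h$ and a vector $h'\in K_b$ without zero entries that induce different partitions and satisfy $F_\gamma(h')\le F_\gamma(h)+\gamma\varepsilon$.

**Lemma 14** *Under the assumptions of Theorem 8, $\Pr\mathcal E(\gamma,\varepsilon)\le12n^{7/2}(1+\gamma)\phi\varepsilon$.*

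**Proof** Let $\beta=1/(24n^{3/2}(1+\gamma))$. On the event, choose $j$ with $|h_j|\ge n^{-1/2}$. Since the partitions differ, Lemma 13 gives $i\ne j$ and $s\in\{-1,+1\}$ with $sh_ih_j\ge\beta$ and $sh_i'h_j'\le0$.

Let $F^+$ and $F^-$ be the minima of $F_\gamma$ over the deterministic sets $\{u\in K_b\mid su_iu_j\ge\beta\}$ and $\{u\in K_b\mid su_iu_j\le0\}$. Then
$$
0\le F^--F^+\le\gamma\varepsilon.\tag{6}
$$
Now fix $\{i,j\}$ and $s$ for which both sets are nonempty, and condition on all other entries of $Q$. Increasing $sQ_{ij}=sQ_{ji}$ by $d>0$ increases $F^+$ by at least $2\gamma\beta d$ and does not increase $F^-$. Thus (6) confines $Q_{ij}$ to an interval of length at most $\varepsilon/(2\beta)$. A union bound over fewer than $n^2$ choices completes the proof. ∎

### B.2 Proof of Theorem 8

Lemma 13, together with Lemma 14 at $\varepsilon=0$, shows that a fixed $\gamma$ almost surely selects a partition.

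*Step 1: One doubling.* Let $\gamma_l=2^{l/M}\gamma$ for $0\le l\le M$, and let $\rho=2^{1/M}-1\le1/M$. Let $h^{(l)}$ be a global minimum at $\gamma_l$, and let $V_l=V(h^{(l)})$. Optimality at $\gamma_l$ and at $\gamma_{l+1}$ gives
$$
0\le F_{\gamma_l}(h^{(l+1)})-F_{\gamma_l}(h^{(l)})\le\rho\gamma_l(V_l-V_{l+1}).\tag{7}
$$
So $V_l$ is nonincreasing. Using $\|Q\|\le n$ and comparing $h^{(0)}$ with $h^{(M)}$ at $\gamma$, we also have
$$
V_0-V_M\le\min\{2n,\ 2\sqrt n/\gamma\}\le4n/(1+\gamma).
$$

Let $N_M$ count the steps at which the partition changes, and fix $\zeta>0$. At most $4n/((1+\gamma)\zeta)$ steps have $V_l-V_{l+1}>\zeta$. By (7), a change at any other step implies $\mathcal E(\gamma_l,\rho\zeta)$. Lemma 14 yields
$$
\mathbb EN_M\le\frac{4n}{(1+\gamma)\zeta}+24n^{7/2}(1+\gamma)\phi\zeta .
$$
For the best $\zeta$, this is less than $20n^{9/4}\sqrt\phi$. Since selection is an open condition, $\#\mathcal P(Q,[\gamma,2\gamma])\le1+\liminf_MN_M$. Fatou's lemma proves the first bound.

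From now on, let $b=\infty$. We may assume $\phi<4^n$, since there are fewer than $2^n$ partitions. Set
$$
\gamma_-=2^{-n}/(n^5\phi),\qquad\gamma_+=32\cdot4^nn^{9/2}\phi^2.
$$
The interval $[\gamma_-,\gamma_+]$ is covered by $O(n)$ doublings. It suffices to show that each remaining range selects more than one partition with probability at most $2^{-n}$.

*Step 2: Small parameters.* Let $h$ be a global minimum at $\gamma\le\gamma_-$, with $y=\operatorname{sign}(h)$ and $\hat y=y/\sqrt n$. From $F_\gamma(h)\le F_\gamma(\hat y)$,
$$
\sqrt n\,\|h-\hat y\|^2\le\gamma\big(V(\hat y)-V(h)\big)\le2\gamma n\|h-\hat y\|.
$$
Hence $V(\hat y)\le V(h)+4\gamma n^{3/2}$. Optimality and $\|h\|_1\le\sqrt n$ also give $V(h)\le V(y'/\sqrt n)$ for every sign vector $y'$. Thus $y^\top Qy$ is within $4\gamma_-n^{5/2}$ of its minimum over sign vectors.

If two partitions have this property, then for some $i<j$, the minima of $y^\top Qy$ under $y_iy_j=1$ and under $y_iy_j=-1$ differ by at most $4\gamma_-n^{5/2}$. Their difference is $4Q_{ij}$ plus a function of the other entries. The total probability is at most $n^{9/2}\phi\gamma_-\le2^{-n}$.

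*Step 3: Large parameters.* Let $\tilde Q=Q-\lambda_1I_n$, where $\lambda_1$ is the smallest eigenvalue of $Q$, and let $\varepsilon=2\sqrt n/\gamma_+$. Comparison with an eigenvector for $\lambda_1$ shows that every global minimum at $\gamma\ge\gamma_+$ satisfies $h^\top\tilde Qh\le\varepsilon$.

Suppose that two such vectors $h,h'$ induce different partitions, and choose their signs so that $h^\top h'\ge0$. For some $i$ we have $h_ih_i'<0$. A convex combination $g$ of $h$ and $h'$ then satisfies $g_i=0$, $\|g\|^2\ge1/2$ and $g^\top\tilde Qg\le\varepsilon$.

Let $u$ minimize $V$ over unit vectors with $u_i=0$, chosen as a function of the entries outside row and column $i$. Then $u^\top\tilde Qu\le2\varepsilon$. Since $0\preceq\tilde Q\preceq2nI_n$,
$$
|[Qu]_i|=|[\tilde Qu]_i|\le2\sqrt{n\varepsilon}.
$$
For fixed $i$, the vector $u$ is independent of row $i$ and has an entry of absolute value at least $n^{-1/2}$. So the last inequality has probability at most $4n\phi\sqrt\varepsilon$. Summing over $i$ gives $4n^2\phi\sqrt\varepsilon=2^{-n}$. ∎

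### B.3 Proof of Theorem 9

Let $\mathbf 1_{B_j}$ be the indicator vector of $B_j$, and define
$$
w=\sum_{j=1}^m2^{-j-1}\frac{\mathbf 1_{B_j}}{\#B_j},\qquad\Pi=\sum_{j=1}^m\frac{\mathbf 1_{B_j}\mathbf 1_{B_j}^\top}{\#B_j},
$$
$$
R=2I_n+2e_1e_1^\top+(e_1+e_2)(e_1+e_2)^\top+\Pi+(e_1-e_2)w^\top+w(e_1-e_2)^\top .
$$
The last two terms together have norm $\sqrt2\|w\|<1/2$, so $\frac32I_n\preceq R\preceq7I_n$. For a sign vector $y$, put $z=w^\top y\in(-\frac12,\frac12)$. Then
$$
y^\top Ry=2n+2+(y_1+y_2)^2+y^\top\Pi y+2(y_1-y_2)z .
$$
This is constant on the set $\mathcal Y$ of partitions in the theorem. It is smaller by at least two elsewhere: taking $y_1\ne y_2$ loses at least $4-4|z|$, and splitting $B_j$ loses at least $4-4/\#B_j$.

For $y\in\mathcal Y$ with $y_1=y_2=1$,
$$
\|Ry\|^2=(6+z)^2+(4-z)^2+9(n-2).
$$
Hence $\|Ry\|\in[3\sqrt n,6\sqrt n]$. The derivative of this expression in $z$ is at least two, and the values of $z$ for different partitions in $\mathcal Y$ differ by at least $2^{-m}$. The corresponding values of $\|Ry\|$ therefore differ by at least $2^{-m}/(7\sqrt n)$.

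Apply Lemma 2 to the matrix $R^{-1}$ with $t=0$. For $y\in\mathcal Y$, $\gamma=\|Ry\|$, and any unit vector $h$ compatible with some $y'\ne\pm y$, we obtain
$$
\gamma\big(F_\gamma(h)-F_\gamma(h_y)\big)\ge4^{-m}/(343n).\tag{8}
$$

Finally, let $Q=R^{-1}+Z$, where $Z$ is symmetric with zero diagonal and independent entries above the diagonal, uniform on $[-\frac1{2\phi},\frac1{2\phi}]$. This matrix is $\phi$-smooth. The perturbation changes the left side of (8) by at most $2\gamma^2\|Z\|\le49n^2/\phi$. This is less than the right side, because $\phi\ge130^2n^34^m$. Thus $\gamma$ still selects $\pm y$. ∎

## Appendix C. Proof of Theorem 12

*Upper bounds.* For a fixed sign vector, let $p$ and $\hat p$ be its rates of disagreement with $y^*$ on all samples and on $\mathcal L$. Hoeffding's (1963) bound for sampling without replacement states that $\mathbb Ee^{\lambda(p-\hat p)}\le e^{\lambda^2/(8n')}$ for all $\lambda>0$.

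The difference $\operatorname{err}(y)-\operatorname{err}_{\mathcal L}(y)$ is at most the larger value of $p-\hat p$ for $y$ and $-y$. Given a path with $N$ partitions, the expected maximum is therefore at most
$$
\inf_{\lambda>0}\Big(\frac{\ln(2N)}\lambda+\frac\lambda{8n'}\Big)=\sqrt{\frac{\ln(2N)}{2n'}}.
$$
Jensen's inequality, Theorem 8 and $\Delta\le1$ give the upper bounds in both parts.

*Lower bound.* Let
$$
m=\min\Big\{n',\ \frac n2-1,\ \Big\lfloor\log_2\frac{\sqrt\phi}{130n^{3/2}}\Big\rfloor\Big\}.
$$
Since $\phi\ge n^4$, we have $\sqrt\phi/n^{3/2}\ge\phi^{1/8}$. For large $n$, the integer $m$ is thus positive and at least an absolute constant times $\min\{n',\ln\phi\}$.

Pair the samples as $\{1,2\},\{3,4\},\dots$, and let $y^*$ take opposite signs within each pair. Distribute all pairs except the first as evenly as possible among $m$ blocks, so that $\#B_j\ge n/(4m)$. Take the matrix of Theorem 9.

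Every partition in that theorem has $\operatorname{err}=1/2$. Put $S_j=\sum_{i\in\mathcal L\cap B_j}y_i^*$. Choosing the best sign on each block and on $\{1,2\}$ gives
$$
\Delta\ge\frac1{2n'}\sum_{j=1}^m\mathbb E|S_j|.
$$

Let $X_j$ count the pairs in $B_j$ with exactly one member in $\mathcal L$. Conditionally on the number of labeled members of each pair, $S_j$ is a sum of $X_j$ independent uniform signs. Let $\mu_j=n'\#B_j/n\ge n'/(4m)\ge1/4$. Since $n'\le n/2$ and $X_j\le\#(\mathcal L\cap B_j)$,
$$
\mathbb ES_j^2=\mathbb EX_j=\mu_j\frac{n-n'}{n-1}\ge\frac{\mu_j}2,\qquad
\mathbb ES_j^4\le3\,\mathbb EX_j^2\le3(\mu_j^2+\mu_j)\le15\mu_j^2 .
$$
Hölder's inequality gives $\mathbb E|S_j|\ge(\mathbb ES_j^2)^{3/2}/(\mathbb ES_j^4)^{1/2}\ge\sqrt{\mu_j/120}$. Therefore $\Delta\ge\frac1{44}\sqrt{m/n'}$, which has the required order. ∎
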